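# A Data-Rate Theorem and Undecidability for Output Observability of Linear Systems Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is driven by inputs from a finite alphabet and measured through a fixed quantizer. An observer must predict each output symbol before seeing it. Let $h$ be the sum of $\log_2|\lambda|$ over the poles $\lambda$ outside the unit circle. We prove that, for every semialgebraic quantizer and every $\varepsilon>0$, a finite state observer errs at rate at most $h+\varepsilon$, whatever the input and initial state. For every linear system, the supremum of the optimal error rate over finite input alphabets and semialgebraic quantizers is exactly $\min\{1,h\}$. Eventually exact prediction behaves very differently. For stable second order systems with two inputs and one threshold, finite memory output observability from a bounded initial set is undecidable, and weak output observability is $\Pi^1_1$-complete.

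## 1 Introduction

Finite state approximations can be used to design certified controllers for plants with discrete sensors and actuators [2]. Such designs need an observer that predicts the sensor output. With this motivation, Fan and Tarraf [1] introduced finite memory, weak and asymptotic *output observability* for linear systems with finite inputs and quantized outputs. They gave sufficient conditions, obstructions, and a verification algorithm that need not terminate. They left two problems open: the case in which forced responses approach a discontinuity of the quantizer without meeting it, and better conditions for weak output observability.

We ask how often an observer must err, and whether one can tell that its errors can be made to stop. Our contributions are the following.

1. For every semialgebraic quantizer, scalar or vector, the entropy $h$ of the unstable poles bounds the optimal error rate. Finite state observers suffice, and the initial state need not be bounded (Theorem 1).
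2. For every linear system, suitable input alphabets and two-valued quantizers force error rates arbitrarily close to $\min\{1,h\}$ (Theorem 2).
3. For semialgebraic quantizers, the obstruction to weak output observability found in [1] is the only one (Theorem 3).
4. For stable second order systems with two inputs and one threshold, finite memory output observability from a fixed box is undecidable, and weak output observability is $\Pi^1_1$-complete. The latter holds within the case left open in [1] (Theorems 4 and 5).

The number $h$ is familiar from data-rate theorems for stabilization and estimation [3, 4, 5]. There the designer chooses the encoder, and the goal is a small state or estimation error. Here the quantizer is imposed and the input is adversarial. An arbitrarily small state error can then produce a wrong symbol.

The closest mathematical work concerns piecewise affine maps, whose discontinuities can add to the entropy caused by expansion. Buzzi showed that they add nothing for expanding affine maps modulo $\mathbb Z^d$ [6] and for piecewise isometries [7]. Kruglikov and Rypdal [8] bounded the addition by angular expansion rates. These results treat autonomous maps with polyhedral pieces on compact sets. Our induction on rank is related to the inductions on dimension in [7, 8]. It allows curved pieces, unbounded trajectories and adversarial inputs, and it produces no angular term.

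We use the halving algorithm [9] and adapt the ordinal rank argument of Bousquet et al. [10]. Other work on online prediction of dynamics treats real-valued losses [11], randomly smoothed piecewise affine systems [12], or fully observed states [13].

Reachability of linear systems is undecidable when the controls range over a finite union of affine subspaces [14]. Jolivet and Kari [15] used digit expansions to prove undecidability results for graph-directed self-affine sets. Our reduction has a single $2\times2$ matrix and an unconstrained finite input set. Its doubling rows resemble Robinson's hyperbolic tilings [16], and the use of recurrence to obtain $\Pi^1_1$-hardness follows Harel [17].

*Organization:* Sections 2 and 3 contain the definitions. Section 4 treats error rates and Section 5 treats exact prediction. Section 6 gives examples, and Section 7 lists open questions.

*Notation:* Time intervals such as $[0,T)$ consist of integers. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $[x]_i$ for a coordinate, and $d(\cdot,\cdot)$ for the distance between sets. A box is a product of bounded intervals. The letter $c$ denotes a positive constant whose value may change between occurrences.

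## 2 Systems of Interest

We consider

$$x_{t+1}=Ax_t+Bu_t,\qquad \tilde y_t=Cx_t+Du_t,\qquad y_t=Q(\tilde y_t),\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathcal U\subset\mathbb R^m$ and $Q:\mathbb R^p\to\mathcal Y\subset\mathbb R^p$. The sets $\mathcal U$ and $\mathcal Y$ are finite. When $|\mathcal Y|=2$, we label its elements $0$ and $1$.

Let $P$ be the set of input-output pairs $(\mathbf u,\mathbf y)$ of (1). The initial state ranges over $\mathbb R^n$ unless we specify otherwise. A *record* is a finite sequence of pairs $(u_t,y_t)$.

The quantizer is *semialgebraic* if each level set is a finite Boolean combination of polynomial inequalities. This includes scalar quantizers with finitely many thresholds, their products, and Euclidean nearest neighbor quantizers.

As in [1], $\mathcal A$ is the set of all values of $\tilde y_t$ obtainable from $x_0=0$, and $\mathcal B$ is the set of discontinuities of $Q$.

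## 3 Output Observability

An *observer* is a system

$$q_{t+1}=f(q_t,u_t,y_t),\qquad \hat y_t=g(q_t,u_t)\in\mathcal Y,$$

with a fixed initial state and an arbitrary state set. It is a *finite state observer* if that set is finite. An *error* is a time at which $\hat y_t\ne y_t$, and $\operatorname{err}(T)$ counts the errors in $[0,T)$.

**Definition 1** ([1]). The $\mathcal O$-gain $\gamma^*$ is the infimum of those $\gamma\ge0$ for which some observer satisfies

$$\sup_T\sum_{t=0}^T\big(\|y_t-\hat y_t\|-\gamma\|u_t\|\big)<\infty\quad\text{for each }(\mathbf u,\mathbf y)\in P.$$

The system is:

- *finite memory output observable* if, for some observer and some $T$, no pair in $P$ causes an error at a time $t\ge T$;
- *weakly output observable* if some observer makes finitely many errors on each pair in $P$;
- *asymptotically output observable* if $\gamma^*=0$.

**Definition 2.** The *error rate* of $P$ is

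$$e(P)=\inf_{\text{observers}}\ \sup_{(\mathbf u,\mathbf y)\in P}\ \limsup_{T\to\infty}\frac{\operatorname{err}(T)}T.$$

The *entropy* of $(A,B,C,D)$ is

$$h=\sum_\lambda\log_2\max\{1,|\lambda|\}.$$

The sum runs, with multiplicity, over the eigenvalues of the state matrix of a minimal realization of $D+C(zI-A)^{-1}B$.

## 4 Error Rates and Asymptotic Output Observability

### 4.1 Main Results

**Theorem 1.** *Let $Q$ be semialgebraic. For every $\varepsilon>0$ there are a finite state observer and a constant $c$ such that*

$$\operatorname{err}(T)\le(h+\varepsilon)T+c$$

*for all $x_0\in\mathbb R^n$, all input sequences and all $T$.*

**Theorem 2.** *Let $(A,B,C,D)$ be arbitrary and let $0<\alpha<\min\{1,h\}$. There are a finite set $\mathcal U$ not containing $0$, and a quantizer $Q$ that is the indicator of a finite union of boxes, such that $e(P)\ge\alpha$.*

Since $e(P)\le1$, the two theorems give, for every $(A,B,C,D)$,

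$$\boxed{\ \sup_{\mathcal U\text{ finite},\ Q\text{ semialgebraic}}e(P)=\min\{1,h\}.\ }$$

**Corollary 1.** *If $Q$ is semialgebraic and $0\notin\mathcal U$, then*

$$\gamma^*\le\frac{h\operatorname{diam}\mathcal Y}{\min_{u\in\mathcal U}\|u\|}.$$

*System (1) is asymptotically output observable for all such $\mathcal U$ and $Q$ if and only if its transfer function has no pole outside the closed unit disc.*

The idea behind Theorem 1 is as follows. The bounded unstable part of the forced response depends on future inputs, and describing it costs $h$ bits per step. A few more bits settle every output that is not extremely close to a discontinuity. The remaining outputs are signs of polynomials in the state. Within a short window these polynomials span a space of smaller dimension, so the argument can be repeated and must end.

### 4.2 Derivation of Main Results

We use the following standard consequence of the polynomial bound on the number of sign patterns [18]. We also use the Tarski–Seidenberg theorem, by which sets defined by first order formulas over the reals are semialgebraic.

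**Lemma 1.** *For a semialgebraic set $Z\subset\mathbb R^k\times\mathbb R^l$, there is a constant $c$ with the following property. For any $N\ge2$ points $b_1,\dots,b_N\in\mathbb R^l$, at most $N^c$ different sets $\{i:(a,b_i)\in Z\}$ occur as $a$ ranges over $\mathbb R^k$.*

For the next definition and lemma, assume that $A$ is invertible and that $B=B^++B^-$, where the range of $B^\pm$ lies in an $A$-invariant subspace $E^\pm$. The eigenvalues of $A$ have modulus greater than $1$ on $E^+$ and at most $1$ on $E^-$.

Fix a polynomial $\pi$ in the state and a number $R\ge0$. Let $W$ be the space of polynomials of degree at most $\deg\pi$, with the monomials as an orthonormal basis. Write $\tau_\xi f=f(\cdot+\xi)$. Given the inputs, let $\Phi_{a,t}$ be the affine map $x_a\mapsto x_t$.

**Definition 3.** An *$(L,r,\eta)$-instance* consists of the following data on $[0,L)$:

- a trajectory $(x_t,u_t)$ of (1);
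- vectors $\zeta_t\in E^+$ with $\zeta_{t+1}=A\zeta_t+B^+u_t$ and $\|\zeta_t\|\le R$;
- vectors $\hat\zeta_t$ with $\|\hat\zeta_t-\zeta_t\|\le\eta$;
- a set $I\subset[0,L)$ such that $V=\operatorname{span}\{\pi\circ\Phi_{0,t}:t\in I\}$ has dimension at most $r$.

A *decoder* returns, at each $t\in I$, an element of $\{-,0,+\}$ that depends only on $(u_j,\hat\zeta_j)_{j\le t}$ and $I\cap[0,t]$. It *solves* the instance if it returns $\operatorname{sign}\pi(x_t)$ for every $t\in I$.

**Lemma 2.** *For every integer $r\ge0$ and every $\varepsilon>0$, there are $L\ge1$, $\eta>0$ and a set of at most $2^{\varepsilon L}$ decoders such that each $(L,r,\eta)$-instance is solved by one of them.*

*Proof.* We induct on $r$. The constant decoder $0$ solves every instance in which $\pi(x_t)=0$ for all $t\in I$. This covers $r=0$.

Let $L'$, $\eta'$ and the set of decoders $\mathcal D'$ be given by the lemma for $r-1$ and $\varepsilon/2$. Let $L\ge2$ be a multiple of $L'$, and let $\eta\le1$. Constants below may depend on $L'$, but not on $L$, $\eta$ or the instance. Consider an instance that the constant decoder does not solve.

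*Step 1: centering.* Put

$$\xi_t=\zeta_t+\sum_{j<t}A^{t-1-j}B^-u_j,$$

and define $\hat\xi_t$ in the same way from $\hat\zeta_t$. A decoder can compute $\hat\xi_t$. Powers of $A$ grow at most polynomially on $E^-$, so both vectors have norm at most $L^c$. The sequence $\xi_t$ satisfies the state equation. Hence, with $\delta=x_0-\xi_0$,

$$\Phi_{a,t}(\xi_a+x)=\xi_t+A^{t-a}x,\qquad x_t=\xi_t+A^t\delta.\tag{2}$$

Define

$$V_t=\{f\circ A^{-t}:f\in\tau_{\xi_0}V\},\qquad g_t=\tau_{\xi_t}\pi.$$

Let $v_t\in V_t$ be the vector with $\langle v_t,f\rangle=f(A^t\delta)$ for all $f\in V_t$. By (2), for $t\in I$ we have $g_t\in V_t$ and

$$\pi(x_t)=\langle v_t,g_t\rangle.\tag{3}$$

The map $f\mapsto f\circ A$ is a bijection from $V_{t+1}$ to $V_t$, and $\langle v_{t+1},f\rangle=\langle v_t,f\circ A\rangle$. Some $v_t$ is nonzero by (3), so all are. Also,

$$\|v_{t+1}\|\le\kappa\|v_t\|,\tag{4}$$

where $\kappa\ge1$ bounds the norm of $f\mapsto f\circ A$ on $W$. Put $\ell_t=v_t/\|v_t\|$.

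*Step 2: small values lower the rank.* Let $\mu=L^{-c_1}$. For $a\in[0,L)$ put

$$I_a=\{t\in I\cap[a,a+L'):\ |\langle\ell_t,g_t\rangle|\le2\mu\}.$$

We claim that, if the constant $c_1$ is large enough, the polynomials $\pi\circ\Phi_{a,t}$ with $t\in I_a$ span a space of dimension less than $r$.

Suppose not. Their translates $\tau_{\xi_a}(\pi\circ\Phi_{a,t})=g_t\circ A^{t-a}$ lie in $V_a$, and $\dim V_a\le r$, so they span $V_a$. Thus

$$\tau_{-\xi_a}\ell_a=\sum_{t\in I_a}\theta_t\,\pi\circ\Phi_{a,t}\tag{5}$$

for some coefficients $\theta_t$. The left side has norm at most $L^c$. Because $\mathcal U$ is finite and $t-a<L'$, the polynomials $\pi\circ\Phi_{a,t}$ come from a finite set independent of $L$. We can therefore choose the coefficients with $\sum|\theta_t|\le L^c$. Evaluating (5) at $x_a$ and using (2)–(4) gives

$$\|v_a\|=\sum_{t\in I_a}\theta_t\pi(x_t)\le2\mu L^c\kappa^{L'}\|v_a\|.$$

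This is impossible for large $c_1$, which proves the claim.

*Step 3: counting directions.* Let $N=L^{c_2}$ with $c_2$ an integer, and set $\eta=\min\{\eta',1/N\}$. Round each coordinate of $\ell_t$ down to a multiple of $1/N$, obtaining $\hat\ell_t$. Put

$$m_t=\langle\hat\ell_t,\tau_{\hat\xi_t}\pi\rangle.$$

The map $\xi\mapsto\tau_\xi\pi$ is polynomial. Hence, for large $c_2$,

$$|m_t-\langle\ell_t,g_t\rangle|\le L^c/N\le\mu.\tag{6}$$

Let $f_1,\dots,f_r$ span $V_0$. The vector $\ell_t$ is the value at $(\delta,f_1,\dots,f_r;A^t)$ of a single semialgebraic map, independent of $L$ and $t$. The sequence $(\hat\ell_t)_{t<L}$ is determined by $L(2N+1)\dim W$ comparisons of the form $[\ell_t]_i\ge j/N$. Apply Lemma 1 with $(\delta,f_1,\dots,f_r)$ as the varying point. At most $L^c$ sequences $(\hat\ell_t)$ occur over all instances.

*Step 4: the decoders.* A new decoder is specified by one such sequence and by one member of $\mathcal D'$ for each consecutive block of length $L'$. At $t\in I$ it computes $m_t$. If $|m_t|>\mu$, it returns $\operatorname{sign}m_t$. Otherwise it passes the time $t$ to the decoder of the current block.

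Take the correct sequence $(\hat\ell_t)$. Answers of the first kind are right by (3) and (6). The times passed on in the block starting at $a$ lie in $I_a$. By Step 2 they define an $(L',r-1,\eta')$-instance, which some member of $\mathcal D'$ solves.

Including the constant decoder, we have used at most $1+L^c2^{\varepsilon L/2}$ decoders. This is at most $2^{\varepsilon L}$ for large $L$. ∎

*Proof.* (Theorem 1) Passing to the quotient by the unobservable subspace changes neither $P$ nor $h$, so assume $(C,A)$ is observable. The restriction of the system to its reachable subspace $\mathcal R$ is then minimal.

Write $\mathbb R^n=X'\oplus X''$, with $A$ invertible on $X'$ and nilpotent on $X''$. For $t\ge n$, the component $x_t''$ is determined by the last $n$ inputs, and so it takes finitely many values. Hence there are polynomials $\pi_1,\dots,\pi_k$ on $X'$ whose signs at $x_t'$, together with $u_{t-n},\dots,u_t$, determine $y_t$ for $t\ge n$.

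Split $\mathcal R\cap X'=E^+\oplus E^-$ according to whether the eigenvalues have modulus greater than $1$. The system on $X'$ satisfies the assumptions of Lemma 2. With $A_+=A|_{E^+}$, we have $|\det A_+|=2^h$. Put

$$R=\max_{u\in\mathcal U}\|B^+u\|\sum_{j\ge1}\|A_+^{-j}\|,\qquad b=\max\Big\{1,\ \sup_{j\ge0}\|A_+^{-j}\|\Big\}.$$

Apply Lemma 2 to each $\pi_i$, with $r=\dim W$ and tolerance $\varepsilon/(2k)$, obtaining $L_i$ and $\eta_i$. For this $r$, the set $I$ may be a whole block. Let $\eta=\min_i\eta_i$, and let $T_0$ be a large common multiple of the $L_i$.

Given inputs on $[0,T_0)$, the vectors

$$\zeta_t=-\sum_{j=t}^{T_0-1}A_+^{t-1-j}B^+u_j$$

satisfy the recursion and the bound in Definition 3. In the ball of radius $R$ in $E^+$, choose a maximal set of points whose images under $A_+^{T_0}$ are $\eta/b$-separated. The open balls of radius $\eta/(2b)$ about these images are disjoint. Their preimages have volume $c2^{-hT_0}$ and lie in the ball of radius $R+\eta/2$. So there are at most $c2^{hT_0}$ points. (If $E^+=\{0\}$, one point suffices.)

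By maximality, one of these points $\hat\zeta_0$ satisfies $\|A_+^t(\hat\zeta_0-\zeta_0)\|\le\eta$ for all $t\le T_0$. The causal recursion $\hat\zeta_{t+1}=A\hat\zeta_t+B^+u_t$ then supplies the approximations that the decoders need.

A *predictor* is a choice of $\hat\zeta_0$, of the first $n$ outputs, and of a decoder for each $i$ and each block of length $L_i$. It computes a guess for $y_t$ from $u_0,\dots,u_t$. There are at most $c2^{(h+\varepsilon/2)T_0}$ predictors. On every trajectory, at least one is right throughout $[0,T_0)$.

The observer follows a plurality vote among the predictors that have not yet been wrong. Each of its errors eliminates at least half of them. For large $T_0$, it therefore makes at most $(h+\varepsilon)T_0$ errors in $[0,T_0)$.

This holds for every initial state, so the observer may restart every $T_0$ steps. Its state is the record since the last restart, which ranges over a finite set. ∎

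For the lower bound we may assume that the realization is minimal, because every input-output pair of a minimal realization is also one of the original system. Let $E$ be its unstable subspace, identified with $\mathbb R^d$. In the next two lemmas, $A$ and $C$ denote their restrictions to $E$. This pair is observable, and $|\det A|=2^h>1$.

**Lemma 3.** *There is a constant $c$ such that, for every finite set $J$ of nonnegative integers,*

$$\operatorname{vol}\{x\in E:\ \|x\|\le1,\ \|CA^tx\|\le1\text{ for all }t\in J\}\le c(|J|+1)^{d/2}2^{-h|J|}.$$

*Proof.* For $t\in\mathbb Z$ let $H_t=(CA^t)^\top CA^t$ and $G_t=\sum_{j=-\infty}^{t-1}H_j$. The sum converges, and it is positive definite by observability. Since $G_{t+1}=A^\top G_tA$, we have $\det(G_t+H_t)/\det G_t=4^h$. For $0\prec X\preceq G_t$, it follows that

$$\frac{\det(X+H_t)}{\det X}=\det\big(I+CA^tX^{-1}(CA^t)^\top\big)\ge4^h.$$

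Add the matrices $H_t$, $t\in J$, to $G_0$ in increasing order of $t$. The resulting matrix $G$ satisfies $\det G\ge4^{h|J|}\det G_0$. The set in question lies in the ellipsoid $x^\top Gx\le\|G_0\|+|J|$, whose volume has the stated bound. ∎

We also need Janson's inequality [19]. Form a random subset of a finite set by including its elements independently. Let $(\Omega_i)$ be a finite family of nonempty subsets, and let $\mathcal E_i$ be the event that all of $\Omega_i$ is included. Then

$$\Pr(\text{no }\mathcal E_i\text{ occurs})\le e^{-\mu^2/(2\Delta)},\qquad \mu=\sum_i\Pr(\mathcal E_i),\quad \Delta=\sum_{\Omega_i\cap\Omega_j\ne\varnothing}\Pr(\mathcal E_i\cap\mathcal E_j).\tag{7}$$

The last sum is over ordered pairs and includes $i=j$.

**Lemma 4.** *Let $0<\varepsilon<\alpha<\min\{1,h\}$, let $L$ be sufficiently large, and put $\rho=2^{\varepsilon L}$. There exist*

- *a set $S\subset[0,L)$ with $|S|\ge(\alpha-\varepsilon)L$,*
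- *indicators $\chi_t$ of finite unions of boxes in $\mathbb R^p$, for $t\in S$, and*
- *points $x_w\in E$ with $\|x_w\|\le\rho$, for $w\in\{0,1\}^S$,*

*such that $\chi_t(y)=w_t$ whenever $t\in S$ and $\|y-CA^tx_w\|\le L^{-2}$.*

*Proof.* The lattice $A^{-L}\mathbb Z^d$ has the fundamental domain $F=A^{-L}[0,1)^d$, of volume $2^{-hL}$. On $F$, the quantities $\|x\|$ and $\|CA^tx\|$ for $0\le t<L$ are bounded independently of $L$. So the ball of radius $\rho$ contains at least $c\rho^d2^{hL}$ lattice points.

For each $t<L$, partition $\mathbb R^p$ into unit cubes by a uniformly shifted grid. For a given $x$, the probability that some $CA^tx$ is within $L^{-2}$ of the boundary of its cube is at most $2p/L$. Fix grids for which at least half of the lattice points in the ball avoid this event. Let $X$ be the set of these points, so that $|X|\ge c\rho^d2^{hL}$.

For $v\in E$ put

$$J(v)=\{t\in[0,L):\|CA^tv\|\le\sqrt p\}.$$

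By Lemma 1, the family $\mathcal J$ of these sets has at most $L^c$ members. Include each time in $S$ independently with probability $\alpha$. By Hoeffding's inequality, $|S\cap J|$ exceeds its mean by $L^{2/3}$ with probability at most $\exp(-2L^{1/3})$. We can therefore fix $S$ with $|S|\ge(\alpha-\varepsilon)L$ and

$$|S\cap J|\le\alpha|J|+L^{2/3}\qquad(J\in\mathcal J).\tag{8}$$

For $x\in X$ and nonempty $J\in\mathcal J$, let $\phi(x,J)$ be the fraction of points $x'\in X$ with $J(x'-x)=J$. The corresponding sets $x'-x+F$ are disjoint and lie in

$$\{v:\ \|v\|\le3\rho,\ \|CA^tv\|\le c\text{ for all }t\in J\}.$$

By Lemma 3 and scaling, this set has volume at most $c\rho^dL^{d/2}2^{-h|J|}$. It also lies in a slab of bounded width, because $\|CA^t\|\ge\|C\|/\|A^{-t}\|$ is bounded below. So its volume is also at most $c\rho^{d-1}$. Taking the geometric mean of these bounds, with weights $\alpha/h$ and $1-\alpha/h$, gives

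$$\phi(x,J)\le cL^{d/2}2^{-\alpha|J|}\rho^{-(1-\alpha/h)}.\tag{9}$$

For each $t\in S$, give an independent fair bit to every cube of the $t$-th grid that meets $CA^tX$. Give the bit $0$ to all other cubes. This defines $\chi_t$.

Fix $w$, and let $\mathcal E_x$ be the event that $\chi_t(CA^tx)=w_t$ for all $t\in S$. Apply (7) to the random set of pairs $(t,\text{cube})$ whose bit is $w_t$. Here $\mu=|X|2^{-|S|}$. Two points $x,x'$ can share a cube only at times in $J(x'-x)$. Hence (8) and (9) give

$$\frac{\Delta}{\mu^2}\le\max_{x\in X}\sum_{\varnothing\ne J\in\mathcal J}\phi(x,J)2^{|S\cap J|}\le L^c\,2^{L^{2/3}}\,2^{-\varepsilon(1-\alpha/h)L}\le\frac1{2L}$$

for large $L$. So the probability that no $\mathcal E_x$ occurs is at most $e^{-L}$.

There are at most $2^L$ words $w$. Some choice of bits therefore provides a point $x_w\in X$ for every $w$. The margin $L^{-2}$ follows from the definition of $X$. ∎

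*Proof.* (Theorem 2) Apply Lemma 4 with a small $\varepsilon$ and with some $\alpha'\in(\alpha,\min\{1,h\})$ in place of $\alpha$. Let $K$ be the closed ball of radius $2\rho$ in $E$.

Negative powers of $A$ decay exponentially on $E$. So for large $L$ there is an integer $N$ with $L+n\le N\le(1+c\varepsilon)L$, where $c$ is independent of $\varepsilon$, such that

$$\|v\|\le\rho,\qquad\|CA^tv\|\le L^{-2}\qquad(v\in A^{-N}K,\ 0\le t<L).$$

Put $K_w=x_w+A^{-N}K$, a subset of $K$.

The *cycle for $w$* consists of $L$ zero inputs followed by $N-L$ inputs that steer $A^Lx_w$ to $0$. It maps $K_w$ onto $K$. For a state starting in $K_w$, it gives $\chi_t(\tilde y_t)=w_t$ for all $t\in S$. All values of $\tilde y_t$ in all these cycles lie in one box $Y$.

We next arrange that one quantizer acts as $\chi_t$ at phase $t\in S$ and reveals nothing at the other phases. Consider the vector space of $N$-periodic trajectories $(\bar x_t,\bar u_t,\bar y_t)$ of the unquantized system with real inputs. One such trajectory goes from $0$ to a nonzero state in $n$ steps, uses $n$ zero inputs, returns to $0$ in $n$ steps, and then rests. Its input and output are nonzero sequences. For $N>6n$, its output is not invariant under any nontrivial cyclic shift.

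The shifts of this trajectory show that each condition $\bar u_t=0$, and each condition $\bar y_s=\bar y_t$ with $0\le s<t<N$, defines a proper subspace. Choose a periodic trajectory outside all these subspaces. Scale it until the boxes $\bar y_t+Y$ are disjoint and every $\|\bar u_t\|$ exceeds the norm of every cycle input.

Add this trajectory to the cycles, and let $\mathcal U$ be the finite set of resulting inputs. Then $0\notin\mathcal U$. Define $Q(y)=\chi_t(y-\bar y_t)$ on $\bar y_t+Y$ for $t\in S$, and $Q=0$ elsewhere.

In the cycle for $w$, the output is now $w_t$ at phases $t\in S$ and $0$ at all other phases. The first $L$ inputs do not depend on $w$. Moreover, every infinite sequence of cycles is realized by some initial state in $\bar x_0+K$, by a nested intersection of nonempty compact sets.

Given an observer, choose the bits of the successive words one at a time so as to contradict its predictions. This gives

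$$e(P)\ge\frac{|S|}N\ge\frac{\alpha'-\varepsilon}{1+c\varepsilon},$$

which is at least $\alpha$ for small $\varepsilon$. ∎

*Proof.* (Corollary 1) Each error contributes at most $\operatorname{diam}\mathcal Y$ to the sum in Definition 1, so Theorem 1 gives the bound on $\gamma^*$. Conversely, each error contributes at least the minimum distance between distinct outputs, and the inputs are bounded. Thus $e(P)>0$ implies $\gamma^*>0$, and Theorem 2 applies whenever $h>0$. ∎

## 5 Finite Memory and Weak Output Observability

### 5.1 Main Results

Following [1], an *unobservable family* is an infinite binary tree of records with two properties. First, the two children of each record properly extend it, and differ from each other only in their last output. Second, the union of the records along every infinite branch belongs to $P$. Theorem 5 of [1] shows that such a family rules out weak output observability. We prove the converse.

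**Theorem 3.** *Suppose that $Q$ and the set of initial states are semialgebraic. Then (1) is weakly output observable if and only if it has no unobservable family.*

Let $\mathcal C$ be the class of systems with

$$A=\begin{bmatrix}z&0\\0&z^2\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad D=0,\quad Q(\tilde y)=\begin{cases}1,&\tilde y\ge\beta,\\0,&\tilde y<\beta.\end{cases}$$

Here $1/z\ge20$ is an integer, $\beta>0$ is rational, and $\mathcal U$ is a finite set of rational points of $[-\frac1{20},\frac1{20}]^2$ containing $0$. These systems are stable and minimal. The box $\mathcal X_0=[-\frac14,\frac14]^2$ is forward invariant, and every trajectory eventually enters it.

**Theorem 4.** *For systems in $\mathcal C$ with initial set $\mathcal X_0$, finite memory output observability is $\Sigma^0_1$-complete, that is, equivalent to the halting problem. It is also undecidable whether $d(\mathcal A,\mathcal B)>0$. Both problems remain undecidable under the promise that $\mathcal A\cap\mathcal B=\varnothing$.*

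**Theorem 5.** *For systems in $\mathcal C$, with initial set either $\mathcal X_0$ or $\mathbb R^2$, weak output observability is $\Pi^1_1$-complete. Hardness holds for systems with $d(\mathcal A,\mathcal B)=0$ and $\mathcal A\cap\mathcal B=\varnothing$.*

Completeness refers to computable many-one reductions. A property is $\Pi^1_1$ if it can be written as a universal quantifier over sets of integers followed by an arithmetical formula. We use Kleene's theorem that the absence of an infinite branch, for primitive recursive trees of finite sequences of natural numbers, is $\Pi^1_1$-complete [20, Ch. 16].

*Remark.* By Theorem 4, Algorithm 1 of [1] cannot be completed to a decision procedure. By Theorem 5, no condition built from decidable tests and finitely many quantifiers over the integers characterizes weak output observability. In this sense the infinite tree in Theorem 3 cannot be avoided.

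### 5.2 Derivation of Main Results

*Proof.* (Theorem 3) Given an unobservable family and an observer, pass at each node to a child whose last output is mispredicted. The resulting branch has infinitely many errors.

For the converse, let $X_{\mathbf r}$ be the set of initial states consistent with the record $\mathbf r$. It is semialgebraic, and hence a countable union of compact sets. Fix a countable family $\mathcal K$ of compact sets, closed under finite intersections, such that every $X_{\mathbf r}$ is a union of members of $\mathcal K$.

A *position* is a pair $(\mathbf r,K)$ with $K\in\mathcal K$ and $\varnothing\ne K\subset X_{\mathbf r}$. A *split* of it is a pair of positions $(\mathbf r_0,K_0)$, $(\mathbf r_1,K_1)$ with $K_0,K_1\subset K$, whose records properly extend $\mathbf r$ and differ exactly in their last output.

Let $Z_0$ be the set of all positions. Let $Z_{\alpha+1}$ consist of the members of $Z_\alpha$ that have a split within $Z_\alpha$, and take intersections at limit ordinals. These sets stabilize. If the limit is nonempty, repeated splitting within it gives a tree of records. Along each branch the compact sets are nested, so the tree is an unobservable family.

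Suppose therefore that the limit is empty. Each position then has a rank, namely the ordinal $\alpha$ for which it lies in $Z_\alpha\setminus Z_{\alpha+1}$. Associate a predictor with each position $(\mathbf r,K)$, of rank $\alpha$, as follows. It first returns the outputs listed in $\mathbf r$. After a record $\mathbf r'$ extending $\mathbf r$, and on input $u$, it returns a value $y$ such that

$$\big(\mathbf r'(u,y),K'\big)\in Z_\alpha\quad\text{for some }K'\subset K.$$

There is at most one such $y$, since $(\mathbf r,K)\notin Z_{\alpha+1}$. In all remaining cases its answer is arbitrary.

Consider a trajectory from $x_0$. Among the positions $(\mathbf r,K)$ with $\mathbf r$ a prefix of its record and $x_0\in K$, choose one of least rank $\alpha$. Every longer prefix forms a position with some $K'$ satisfying $x_0\in K'\subset K$, and this position has rank at least $\alpha$. So the predictor of $(\mathbf r,K)$ is never wrong on this trajectory.

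Enumerate the countably many predictors, and let the observer follow the first one that has not yet been wrong. It makes finitely many errors on each trajectory. ∎

The reductions use *queue machines*. Such a machine has finitely many states and symbols, and starts in a state $s_\circ$ with the single symbol $\star$ in its queue. A transition $v=(s,a;s',b,b')$ applies in state $s$ when the front symbol is $a$. It removes $a$, appends $b$ and $b'$, and moves to state $s'$. The machine may be nondeterministic. A *run* is a finite sequence of transitions, possibly empty, that can be executed from the start.

For a sequence $v_k=(s_k,a_k;s'_k,b_k,b'_k)$, $1\le k\le t$, put

$$s'_0=s_\circ,\qquad\sigma_1=\star,\qquad\sigma_{2k}=b_k,\qquad\sigma_{2k+1}=b'_k.$$

The sequence is a run exactly when $s_k=s'_{k-1}$ and $a_k=\sigma_k$ for all $k\le t$. Its final queue is then $\sigma_{t+1}\cdots\sigma_{2t+1}$.

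Identify the states with $1,\dots,n_s$ and the symbols with distinct positive multiples of $n_s$. Let $M$ be the largest sum of a state and a symbol. Define a system in $\mathcal C$ by

$$z=\frac1{20M},\qquad\beta=z(s_\circ+\star),\qquad u(v)=\big(z(s+a)-z^2s',\ -z^2b-z^3b'\big).$$

The set $\mathcal U$ consists of the vectors $u(v)$, which are distinct and nonzero, together with $0$. We regard $0$ as the code of a null tuple whose five entries vanish. A sequence containing the null tuple is not a run.

For a given input, call the time $t$ *critical* if $u_{t-1},u_{t-2},\dots,u_0$, in this order, encode a run.

**Lemma 5.** *Let $x_0\in\mathcal X_0$, and let $u_{t-k}=u(v_k)$ for $1\le k\le t$.*

*(a) If $t$ is not critical, then $y_t$ does not depend on $x_0$.*

*(b) If $t$ is critical, then $y_t=1$ exactly when $[x_0]_1+z^t[x_0]_2\ge\theta$, where*

$$\theta=zs'_t+\sum_{i=1}^{t+1}z^i\sigma_{t+i}.$$

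*(c) We have $\mathcal A\cap\mathcal B=\varnothing$. Moreover, $d(\mathcal A,\mathcal B)=0$ exactly when there are arbitrarily long runs.*

*Proof.* The input $u_{t-k}$ contributes $z^k(s_k+a_k)-z^{k+1}s'_k-z^{2k}b_k-z^{2k+1}b'_k$ to $\tilde y_t$. Therefore

$$\tilde y_t-\beta=\sum_{k=1}^te_kz^k+z^t\big([x_0]_1+z^t[x_0]_2-\theta\big),\qquad e_k=(s_k-s'_{k-1})+(a_k-\sigma_k).\tag{10}$$

The $e_k$ are integers with $|e_k|\le M$. For a run they all vanish, which gives (b).

Otherwise, let $k$ be least such that $v_1,\dots,v_k$ is not a run. Then $e_j=0$ for $j<k$. Also $e_k\ne0$, because two states differ by less than $n_s$, symbols are multiples of $n_s$, and a null tuple gives $e_k<0$. Since $Mz/(1-z)\le\frac1{19}$, the other terms of (10) total at most $(\frac2{19}+\frac12)z^k$ in absolute value. So $\tilde y_t-\beta$ has the sign of $e_k$, which gives (a).

Now let $x_0=0$. In case (a), $|\tilde y_t-\beta|\ge z^k/2$, where $k-1$ is the length of a run. In case (b), $z^{t+1}\le|\tilde y_t-\beta|\le z^t$. Since $\mathcal B=\{\beta\}$, this gives (c). ∎

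**Simulation of a Turing machine.** Let $\mathcal N$ be a nondeterministic Turing machine with one one-way infinite tape, initially blank. Suppose that it also emits a bit at each step. Call $\sigma_{2^i}\cdots\sigma_{2^{i+1}-1}$ *row $i$*. A queue machine writes row $i+1$ while it reads row $i$, and we call this a *pass*.

Besides $\star$, we use a filler $\square$, an end marker $\dashv$, and *cells*. A cell holds a tape symbol, a head flag and a permanent bit. The only transition from $s_\circ$ reads $\star$ and writes a blank cell, with the head flag and the bit $0$, followed by $\dashv$. Each later pass rewrites

$$\square\mapsto\square\,\square,\qquad\text{cell}\mapsto(\text{updated cell})\,\square,\qquad\dashv\ \mapsto(\text{new blank cell})\dashv.$$

The finite control holds the state of $\mathcal N$. In each pass it guesses an instruction, and checks and executes it on reaching the head. For a left move it also guesses which cell precedes the head. A wrong guess blocks the run before the pass ends. The new cell receives the emitted bit, and no transition enters $s_\circ$.

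Completed passes over rows $1,2,\dots$ thus correspond exactly to steps of $\mathcal N$. By induction, the cells of row $i\ge1$ occupy the positions

$$2^{i+1}-2^j,\qquad j=i,i-1,\dots,1.\tag{11}$$

For $j<i$, the cell with index $j$ holds the $j$-th most recently emitted bit.

*Proof.* (Theorem 4) Finite memory output observability implies that, for some $T$, the values $u_0,\dots,u_T,y_0,\dots,y_{T-1}$ determine $y_T$. The converse holds by a sliding window, since $\mathcal X_0$ is invariant. For each $T$, this condition can be checked by solving finitely many systems of rational linear inequalities. So the property is $\Sigma^0_1$.

For hardness, simulate a deterministic machine $\mathcal N$. If it halts, the runs have bounded length. By Lemma 5, $d(\mathcal A,\mathcal B)>0$, and a copy of the system started at $0$ is an exact observer after a fixed time.

If it does not halt, there are runs of every length $t\ge1$, so $d(\mathcal A,\mathcal B)=0$. Apply such a run in reverse as the input. No time in $(0,t)$ is critical, because the run never returns to $s_\circ$. Also $\theta\ne\beta$, since $\beta/z$ is an integer and $\theta/z$ is not. For small $\delta>0$, the initial states $(\theta\pm\delta,0)$ therefore give equal outputs before time $t$ and different outputs at time $t$. Every observer errs at time $t$ on one of them. ∎

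For Theorem 5, a single input must have infinitely many critical times. The run at each such time must end with the runs at all earlier ones. We therefore let the queue machine replay an earlier run, but only at positions that $\mathcal N$ has approved.

*Proof.* (Theorem 5) In the proof of Theorem 3, take $\mathcal K$ to be the rational polytopes, including lower dimensional ones. Positions and splits are then decidable. Weak output observability says that there is no nonempty set of positions each of which has a split within the set. This is a $\Pi^1_1$ statement.

*Construction.* Let $\mathcal T$ be a nonempty primitive recursive tree, and let $\nu(j)$ be the exponent of $2$ in $j$. Call a set $J=\{j_1<\dots<j_k\}\subset\{2,3,\dots\}$ *admissible* if $(\nu(j_1),\dots,\nu(j_k))\in\mathcal T$.

Number the bits emitted by an accepting computation $2,3,\dots$, starting from the last one. The computation *produces* the set of numbers of its bits that equal $1$. From $\mathcal T$ we can construct a machine $\mathcal N$ that produces exactly the admissible sets, each in every sufficiently large number of steps. It emits zeros while it guesses a set, checks admissibility, and idles for any length of time. It then emits the characteristic word of the set in one sweep and accepts.

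Extend the simulation of $\mathcal N$ by new symbols $\bot$ and $\mathsf d_-<\mathsf d_0<\mathsf d_+$. No transition reads $\bot$. After $\mathcal N$ accepts, the queue machine makes a *marking pass*. For a cell with bit $1$, it writes an arbitrary symbol other than $\star$, followed by $\star$. For any other symbol, it writes two arbitrary symbols other than $\star$. On reading $\dashv$ it moves to a new state $\bar s$. With one more new state $\hat s$, add the transitions

$$(\bar s,\square;\hat s,\bot,b),\qquad(\hat s,\square;\hat s,b,b'),\qquad(\hat s,\square;s_\circ,b,b'),\qquad b,b'\in\{\mathsf d_-,\mathsf d_0,\mathsf d_+\}.\tag{12}$$

Suppose a run of length $t$ reads $\star$ after its first step. Then it has completed a first marking pass. Say that this pass read row $l-2$, so that $\mathcal N$ produced an admissible set $J$ in $l-3$ steps. The first step in row $l-1$ writes $\sigma_{2^l}=\bot$, so $t<2^l$. By (11), the steps $k>1$ at which the run reads $\star$ are exactly

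$$k=2^l-2^j+1\le t,\qquad j\in J.\tag{13}$$

There are arbitrarily long runs, so Lemma 5(c) gives $d(\mathcal A,\mathcal B)=0$ and $\mathcal A\cap\mathcal B=\varnothing$. We show that the system is weakly output observable exactly when $\mathcal T$ has no infinite branch.

*Case 1: $\mathcal T$ has no infinite branch.* We claim that every input has finitely many critical times. Suppose not, and let

$$H=\{\tau\ge1:\ u_{\tau-1}\text{ encodes a transition that reads }\star\}.$$

This set contains every positive critical time, so it is infinite. Let $\tau_1<\tau_2$ be its two least elements. For each critical $t>\tau_2$, equation (13) provides an admissible set $J_t$ and an integer $g_t=2^l-t\ge1$ with

$$H\cap[1,t)=\{2^j-g_t:\ j\in J_t,\ 2^j>g_t\}.\tag{14}$$

Write $\tau_1=2^j-g_t$ and $\tau_2=2^{j'}-g_t$. Then $j=\nu(\tau_2-\tau_1)$, so $g_t$ is a constant $g$ independent of $t$.

The set $\{j\in J_t:2^j\le g\}$ has finitely many possible values, so it is constant along infinitely many critical times. By (14), the corresponding sets $J_t$ are arbitrarily long initial segments of one infinite set. They give an infinite branch of $\mathcal T$. This contradiction proves the claim.

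Take as observer a copy of the system started at $0$. For any $x_0\in\mathbb R^2$, both states lie in $\mathcal X_0$ from some time on. Apply the claim and Lemma 5(a) to the input from that time onward. The observer makes finitely many errors.

*Case 2: $\mathcal T$ has an infinite branch $(n_1,n_2,\dots)$.* Choose integers $l_1\ge3$ and $l_k\ge l_{k-1}+2$ such that $\nu(l_k)=n_k$ and $\mathcal N$ produces $\{l_1,\dots,l_{k-1}\}$ in $l_k-3$ steps. Put

$$t_0=0,\qquad t_k=2^{l_k}-1,\qquad N_k=2^{l_k-1}-t_{k-1}.$$

Note that $N_k\ge k+1$.

Let $\omega_1,\omega_2,\dots\in\{\mathsf d_-,\mathsf d_+\}$. Starting with the empty run $R_0$, we construct runs $R_k$ of length $t_k$ that read $\star$ exactly at the steps $t_k-t_i+1$, $1\le i\le k$. The run $R_k$ proceeds as follows.

1. It simulates the production of $\{l_1,\dots,l_{k-1}\}$ in $l_k-3$ steps.
2. In the marking pass, it writes $N_k$ fillers followed by the word read by $R_{k-1}$. This is permitted, since the symbols $\star$ fall exactly at the positions $2^{l_k}-2^{l_i}+1$ with $i<k$.
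3. It reads the fillers using (12), and writes $\bot\,\omega_1\cdots\omega_{k-1}\,\mathsf d_0\mathsf d_0\cdots\mathsf d_0$.
4. If $k=1$, it ends in state $\hat s$. If $k>1$, it enters $s_\circ$ on the last filler and then executes the transitions of $R_{k-1}$.

Each $R_k$ with $k\ge1$ ends in state $\hat s$, with a queue that begins $\bot\,\omega_1\cdots\omega_{k-1}\mathsf d_0$. Since $R_{k-1}$ is a suffix of $R_k$, the reversed runs are prefixes of a single input. Its critical times are exactly $t_0,t_1,t_2,\dots$. Take the initial state

$$x_0=\Big(z(\hat s+\bot)+\sum_{i\ge1}z^{i+1}\omega_i,\ 0\Big)\in\mathcal X_0.$$

At time $t_k$, with $k\ge1$, the difference $[x_0]_1-\theta$ is within $z^{k+1}/19$ of $z^{k+1}(\omega_k-\mathsf d_0)$. By Lemma 5(b), $y_{t_k}=1$ exactly when $\omega_k=\mathsf d_+$.

It remains to check what the observer has seen by then. The inputs before $t_k$ depend only on $\omega_1,\dots,\omega_{k-1}$, and $u_{t_k}$ always encodes $(\hat s,\square;s_\circ,\mathsf d_0,\mathsf d_0)$. The output $y_0$ does not depend on $\omega$, since $\beta/z$ is an integer and $[x_0]_1/z$ has a fixed integer part. Outputs at noncritical times are determined by the input.

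Hence $\hat y_{t_k}$ depends only on $\omega_1,\dots,\omega_{k-1}$. For any observer, we can choose the $\omega_k$ successively so that it errs at every $t_k$ with $k\ge1$.

Both cases apply to either initial set, and the construction is computable from $\mathcal T$. ∎

## 6 Illustrative Examples

The first two examples show that stability alone does not explain Theorem 1.

**Example 1** (a quantizer that is not semialgebraic). Let $x_{t+1}=x_t/2$ and $\tilde y_t=x_t$. Put $Q(y)=\lfloor1/y\rfloor\bmod2$ for $y>0$, and $Q(y)=0$ otherwise. For $x_0>0$, the outputs are successive binary digits of $1/x_0$. Every binary sequence with infinitely many zeros occurs. Thus $e(P)=1$, although $h=0$.

**Example 2** (an input that is not additive). This example uses the angular expansion mechanism of [8]. Let $u_t\in\{-1,1\}$ and

$$x_{t+1}=\frac14\begin{bmatrix}2&u_t\\0&1\end{bmatrix}x_t.$$

Put $y_t=1$ if $2[x_t]_1+u_t[x_t]_2\ge0$, and $y_t=-1$ otherwise. Both matrices are contractions, but the ratio $r_t=[x_t]_1/[x_t]_2$ obeys $r_{t+1}=2r_t+u_t$. Take $x_0=(r_0,1)$ with $0\le r_0<1$, and apply $u_0=-1$ and $u_t=-y_{t-1}$. The outputs encode the binary digits of $r_0$, so the error rate is again $1$.

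**Example 3** (the zero input). Corollary 1 needs $0\notin\mathcal U$. Let $A$ be one half of a planar rotation through an irrational multiple of $\pi$. Take $\mathcal U=\{0\}$, $C=[1\ \ 0]$ and a threshold at $0$. Every arc of initial directions is eventually split by the output. A nested choice of closed arcs then forces infinitely many errors while the input is zero. So no finite gain bound exists, although $e(P)=0$ by Theorem 1.

**Example 4** (separating the notions). Take a system from Case 2 of the proof of Theorem 5 and remove the input $0$, which that case does not use. The result is not weakly output observable. It is asymptotically output observable by Corollary 1. These two notions therefore differ already for stable second order systems.

## 7 Conclusions and Future Work

For semialgebraic quantizers, the unstable poles determine the worst-case rate of prediction errors, and finite state observers approach the bound. Whether errors can be eliminated eventually is undecidable, even for stable systems of order two.

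Three questions remain. Our proof gives no explicit bound on the number of observer states needed for rate $h+\varepsilon$. We have not characterized the $\mathcal O$-gain when $0\in\mathcal U$. Finally, our reductions do not cover single-input or first order systems. For the latter, deciding whether $d(\mathcal A,\mathcal B)>0$ is closely related to the target discounted-sum problem [21].
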